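\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{algorithm,algorithmic}
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\pref}{\succsim}
\newcommand{\SD}{\mathrm{SD}}
\DeclareMathOperator{\best}{best}

\title{A Short Analysis of the Generalized AL Method\\ for Two Agents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider two agents who rank $m$ indivisible objects, possibly with ties, and compare bundles by stochastic dominance. For this setting, Aziz (2016) extended the AL method of Brams, Kilgour, and Klamler to an algorithm called GAL. His main theorem says that GAL finds, in time $O(m^2)$, an envy-free assignment that is maximal, locally Pareto optimal, undominated among envy-free assignments, and complete whenever envy-freeness permits. We give a short, self-contained proof of the whole theorem. It rests on one observation about the objects that GAL sets aside and on one exchange of two objects. The observation also shows that GAL allocates as many objects as any envy-free assignment, and that it can be implemented in time $O(m)$.
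\end{abstract}

\section{Introduction}

Dividing indivisible objects between two parties is a basic problem of fair division. In its ordinal version, each party reports only a ranking of the objects, and no money changes hands. An assignment is \emph{envy-free (EF)} if, for every object, each agent holds at least as many objects that she ranks that high or higher as the other agent does. To achieve this it may be necessary to withhold some objects. One would then like to withhold few of them and to distribute the others efficiently.

The AL method of \citet{BKK14} addresses this task for strict rankings. \citet{Aziz16} designed a generalization, GAL, that accepts rankings with ties. His main result is the following; the terms are defined in Section~\ref{sec:prelim}.

\begin{theorem}[\citealp{Aziz16}]\label{thm:main}
Let two agents have weak orders over $m$ objects. Then GAL runs in time $O(m^2)$, and its outcome
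\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item is a maximal EF assignment;
\item is complete whenever some EF assignment is complete;
\item is not Pareto dominated by any EF assignment;
\item is locally Pareto optimal.
\end{enumerate}
\end{theorem}

The contribution of this paper is a simpler proof of Theorem~\ref{thm:main}, for the same algorithm. The original proof is the only one we know for weak orders.\footnote{Comparisons and statement numbers refer to the arXiv version of \citet{Aziz16}.} It has a separate argument for each of the four properties. The longest is the one for (iv). It replaces each agent by clones, invokes earlier results on cloning and on trading cycles, and then shortens a trading cycle in several stages until only two objects are left.

Our proof needs no clones, cycles, matchings, or outside results. We observe that whenever GAL sets an object aside, both agents strictly prefer everything processed so far to everything that remains. An EF assignment must split the processed objects that it uses equally between the agents, so it uses an even number of them. This parity constraint gives maximality and (ii). Combined with a single exchange, it gives (iii). Finally, (iv) follows from (iii) in one line.

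\section{Related work}

The fairness notion used here is the necessary envy-freeness of \citet{BEL10}, which \citet{AGMW15} study for weak orders as SD envy-freeness.

The role of parity is known for strict rankings. \citet{BKK14} showed that a complete EF assignment exists exactly when there is no odd $k$ for which the two agents have the same $k$ best objects. Also for strict rankings and two agents, \citet{ASW16} proved that one can find in polynomial time a smallest set of objects whose deletion permits a complete EF assignment. \citet{DHS21} discuss how that result relates to AL, and treat proportionality for three agents. Our Lemma~\ref{lem:pile} and Proposition~\ref{prop:max} apply the parity idea of Brams et al.\ to weak orders and to every object that GAL sets aside.

For strict rankings, letting agents pick their favourite objects in any sequence yields a Pareto optimal assignment \citep{BK05}. With ties this can fail. The tie-breaking rule that repairs it in GAL is due to \citet{Aziz16}, whose Proposition~4 uses the rule to exclude an improving swap of two allocated objects. We use the rule instead to move a supposed Pareto improvement closer to the GAL outcome. This is the usual exchange technique for greedy algorithms; see \citet{ABLLM19} for a related use in the study of Pareto optimality. The routine Propositions~\ref{prop:time} and~\ref{prop:ef} are proved essentially as in \citet{Aziz16}.

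\section{Preliminaries}\label{sec:prelim}

The agents are $1$ and $2$, and $-i$ denotes the agent other than $i$. Agent $i$ has a complete and transitive preference $\pref_i$ over $O=\{o_1,\dots,o_m\}$, with strict part $\succ_i$ and indifference part $\sim_i$. It is given as an ordered list of indifference classes. We write $A+x$ for $A\cup\{x\}$. An \emph{assignment} is a pair $p=(p(1),p(2))$ of disjoint subsets of $O$. It \emph{allocates} the objects in $p(1)\cup p(2)$, and it is \emph{complete} if it allocates all of $O$.

\begin{definition}[Top sets and stochastic dominance]
A set $U\subseteq O$ is a \emph{top set} of agent $i$ if $x\in U$ and $y\pref_i x$ imply $y\in U$. A \emph{common top set} is a top set of both agents. We write $A\pref_i^{\SD}B$ if $|A\cap U|\ge|B\cap U|$ for every top set $U$ of $i$.
\end{definition}

The nonempty top sets of $i$ are the sets $\{y: y\pref_i x\}$, so this is the usual SD relation. It is transitive, and for $a\notin A$ and $b\notin B$ the definition immediately gives
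\begin{equation}\label{eq:add}
A\pref_i^{\SD}B\ \text{ and }\ a\pref_i b\quad\Longrightarrow\quad A+a\pref_i^{\SD}B+b .
\end{equation}

\begin{definition}[Efficiency]
An assignment $q$ \emph{Pareto dominates} $p$ if $q(i)\pref_i^{\SD}p(i)$ for both agents and the reverse relation fails for at least one. An assignment is \emph{locally Pareto optimal (LPO)} if it is not Pareto dominated by an assignment that allocates the same objects.
\end{definition}

\begin{definition}[Envy-freeness]
An assignment $p$ is \emph{EF} if $p(i)\pref_i^{\SD}p(-i)$ for both agents. It is \emph{maximal EF} if, in addition, no EF assignment $q\neq p$ has $q(1)\supseteq p(1)$ and $q(2)\supseteq p(2)$.
\end{definition}

EF is also commonly defined by requiring, for each $i$, a bijection $f:p(i)\to p(-i)$ with $x\pref_i f(x)$ for all $x$. The two definitions agree. Given $f$, its inverse maps $p(-i)\cap U$ into $p(i)\cap U$ for every top set $U$ of $i$. Conversely, if $p$ is EF, taking $U=O$ shows that the bundles have equal size. If $b$ is the $k$th best object of $p(-i)$ for $i$, then $p(i)$ has at least $k$ objects in $\{y:y\pref_i b\}$, so $f$ can send the $k$th best object of $p(i)$ to $b$.

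\begin{lemma}\label{lem:even}
An EF assignment allocates an even number of objects from each common top set.
\end{lemma}
\begin{proof}
Each agent gets at least as many objects of the set as the other, so they get equally many.
\end{proof}

\section{GAL and its analysis}

GAL first refines $\pref_i$ to a linear \emph{priority order} $>_i$. Among objects that $i$ likes equally, those that $-i$ likes less come first. Remaining ties are broken by increasing index for agent~$1$ and by decreasing index for agent~$2$. Thus
\begin{equation}\label{eq:priority}
x>_i y\quad\Longrightarrow\quad x\succ_i y,\ \text{ or else }\ x\sim_i y\text{ and }y\pref_{-i}x .
\end{equation}
Let $\best_i(R)$ be the $>_i$-greatest object of a nonempty set $R$. In each round, both agents name their highest priority remaining object. If the objects differ, each agent takes hers. If they coincide, GAL \emph{proposes} to give the object to one agent and to give the other agent her next choice. If neither of the two possible proposals is EF, the object goes to the \emph{contested pile} $C$. Algorithm~\ref{alg:gal} gives the details.\footnote{The pseudocode in \citet{Aziz16} leaves implicit that a lone last object is removed from the remaining set when it is put in $C$.}

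\begin{algorithm}[ht]
\caption{GAL \citep{Aziz16}}\label{alg:gal}
\begin{algorithmic}[1]
\STATE Compute $>_1$ and $>_2$; set $R\leftarrow O$ and $p(1),p(2),C\leftarrow\emptyset$
\WHILE{$R\ne\emptyset$}
  \IF{$|R|=1$}
    \STATE move the object in $R$ to $C$
  \ELSIF{$\best_1(R)\ne\best_2(R)$}
    \STATE move $\best_1(R)$ from $R$ to $p(1)$, then move $\best_2(R)$ from $R$ to $p(2)$ \label{line:distinct}
  \ELSE
    \STATE $x\leftarrow\best_1(R)$; remove $x$ from $R$
    \IF{$(p(1)+x,\ p(2)+\best_2(R))$ is EF}
      \STATE add $x$ to $p(1)$ and move $\best_2(R)$ from $R$ to $p(2)$
    \ELSIF{$(p(1)+\best_1(R),\ p(2)+x)$ is EF}
      \STATE add $x$ to $p(2)$ and move $\best_1(R)$ from $R$ to $p(1)$
    \ELSE
      \STATE add $x$ to $C$
    \ENDIF
  \ENDIF
\ENDWHILE
\RETURN $p$
\end{algorithmic}
\end{algorithm}

From now on, $p$ and $C$ denote the final assignment and pile. The objects leave $R$ one at a time, and \emph{earlier} and \emph{later} refer to this order. Let $T(x)$ consist of $x$ and all earlier objects. An agent only ever receives her highest priority remaining object, and an object goes to $C$ only if it has highest priority for both agents. Hence, for each $i$,
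\begin{equation}\label{eq:greedy}
x\in p(i)\cup C\ \text{ and }\ y\text{ is later than }x\quad\Longrightarrow\quad x>_i y .
\end{equation}

\begin{example}\label{ex}
Consider the following preferences and their priority orders.
\begin{align*}
\pref_1:&\quad \{o_1,o_2\},\,o_3,\,\{o_4,o_5\},\,o_6 & >_1:&\quad o_1,o_2,o_3,o_5,o_4,o_6\\
\pref_2:&\quad \{o_2,o_3\},\,o_1,\,o_4,\,\{o_5,o_6\} & >_2:&\quad o_3,o_2,o_1,o_4,o_6,o_5
\end{align*}
The objects leave in the order $o_1,o_3,o_2,o_5,o_4,o_6$. The outcome is $p=(\{o_1,o_5\},\{o_3,o_4\})$, with $C=\{o_2,o_6\}$. Both $T(o_2)=\{o_1,o_2,o_3\}$ and $T(o_6)=O$ are common top sets.
\end{example}

\begin{proposition}\label{prop:time}
GAL takes time $O(m^2)$.
\end{proposition}
\begin{proof}
The priority orders are obtained by sorting. There are at most $m$ rounds, each with at most two EF tests. A test is one pass through each agent's indifference classes, keeping a running count for each bundle. So a round takes time $O(m)$.
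\end{proof}

\begin{proposition}\label{prop:ef}
After every round, the current assignment is EF and its bundles have equal size.
\end{proposition}
\begin{proof}
This holds for the empty assignment, and a round adds one object to each bundle or none to either. In line~\ref{line:distinct}, each agent weakly prefers her new object to the other's, so \eqref{eq:add} preserves EF. Every other addition is tested for EF before it is made.
\end{proof}

The next lemma is the observation on which the rest depends.

\begin{lemma}\label{lem:pile}
If GAL rejects a proposal to give $x$ to agent $-i$, where $x$ is the object both agents named, then $T(x)$ is a top set of $i$. Consequently, $T(x)$ is a common top set for every $x\in C$.
\end{lemma}
\begin{proof}
Let $A$ and $B$ be the bundles of $i$ and $-i$ at the start of the round, and let $y=\best_i(O\setminus T(x))$. The proposal gives $A+y$ to $i$ and $B+x$ to $-i$. Since $x\pref_{-i}y$, Proposition~\ref{prop:ef} and \eqref{eq:add} show that $-i$ is not envious. So $i$ has a top set $U$ with
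\[
|(A+y)\cap U|<|(B+x)\cap U| .
\]
As $|A\cap U|\ge|B\cap U|$, this forces $y\notin U$, $x\in U$, and $|A\cap U|=|B\cap U|$.

Since $y\notin U$ and $y$ is a best object for $i$ outside $T(x)$, we have $U\subseteq T(x)$. Since $x\in U$, \eqref{eq:greedy} shows that $U$ contains $A$ and all objects of $C$ earlier than $x$. Then $|B\cap U|=|A|=|B|$, so $U$ contains $B$ too. Hence $U=T(x)$.

If $x\in C$, then either both proposals were rejected, or $x$ is the last object and $T(x)=O$.
\end{proof}

\begin{proposition}\label{prop:max}
No EF assignment allocates more objects than $p$. In particular, $p$ is maximal EF, and it is complete if some EF assignment is.
\end{proposition}
\begin{proof}
List $C$ as $x_1,\dots,x_k$ from earliest to latest. Put $D_1=T(x_1)$ and $D_j=T(x_j)\setminus T(x_{j-1})$ for $j>1$. By Lemmas~\ref{lem:even} and~\ref{lem:pile}, every EF assignment allocates an even number of objects from each $D_j$. The EF assignment $p$ omits exactly one object of $D_j$, so $|D_j|$ is odd. Every EF assignment therefore omits an object from each of the $k=|C|$ disjoint sets $D_j$.
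\end{proof}

We turn to efficiency. An EF assignment that is as good as $p$ for both agents may use contested objects, as $(\{o_2,o_5\},\{o_3,o_4\})$ does in Example~\ref{ex}. By parity, however, its \emph{first} difference from $p$ cannot be at a contested object.

\begin{proposition}\label{prop:undom}
No EF assignment Pareto dominates $p$.
\end{proposition}
\begin{proof}
Suppose that an EF assignment $q$ Pareto dominates $p$. Let $x$ be the earliest object whose owner (agent $1$, agent $2$, or nobody) differs between $p$ and $q$. Choose $q$ so that $x$ is as late as possible.

If $x\in C$, then $q$ allocates exactly one more object than $p$ from $T(x)$, which is a common top set by Lemma~\ref{lem:pile}. Both assignments are EF, so this contradicts Lemma~\ref{lem:even}.

Hence $x\in p(i)\setminus q(i)$ for some $i$. As $q(i)$ has at least as many objects in $\{o:o\pref_i x\}$ as $p(i)$, there is $y\in q(i)\setminus p(i)$ with $y\pref_i x$. The assignments differ at $y$, so $y$ is later than $x$. By \eqref{eq:greedy} and \eqref{eq:priority},
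\[
x\sim_i y\qquad\text{and}\qquad y\pref_{-i}x .
\]
Interchange $x$ and $y$ in $q$: agent $i$ gets $x$ in place of $y$, and if $-i$ held $x$, she gets $y$ in its place. In the SD order of $i$, each bundle is exactly as good as before. In the SD order of $-i$, her own bundle is at least as good as before and the bundle of $i$ is at most as good. So the new assignment is still EF and still Pareto dominates $p$. But it agrees with $p$ on all of $T(x)$, contrary to the choice of $q$.
\end{proof}

\begin{proposition}\label{prop:lpo}
The assignment $p$ is LPO.
\end{proposition}
\begin{proof}
Suppose that $q$ allocates the same objects as $p$ and Pareto dominates it. For each agent $i$ and each top set $U$ of $i$,
\[
|q(i)\cap U|\ \ge\ |p(i)\cap U|\ \ge\ |p(-i)\cap U|\ \ge\ |q(-i)\cap U| .
\]
The last inequality follows from the first because $p$ and $q$ allocate the same objects of $U$. So $q$ is EF, contradicting Proposition~\ref{prop:undom}.
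\end{proof}

Propositions~\ref{prop:time}--\ref{prop:lpo} prove Theorem~\ref{thm:main}.

\section{Discussion}

The proof uses the priority orders only through \eqref{eq:priority}, and it does not depend on which proposal is tried first. Proposition~\ref{prop:max} also gives more than Theorem~\ref{thm:main} asks for: the GAL outcome has maximum size among EF assignments.

Lemma~\ref{lem:pile} has a second consequence. It reduces each EF test to a comparison of two integers.

\begin{theorem}
For two agents whose weak orders are given as ordered lists of indifference classes, the GAL outcome can be computed in time $O(m)$ on a unit-cost random access machine.
\end{theorem}
\begin{proof}
Consider the proposal that gives the commonly named object $x$ to $-i$ and $y=\best_i(O\setminus T(x))$ to $i$. It gives $i$ fewer objects of $T(x)$ than $-i$, so it is rejected if $T(x)$ is a top set of $i$. Lemma~\ref{lem:pile} is the converse. The set $S_i(y)=\{o:o\succ_i y\}$ is the largest top set of $i$ that omits $y$, and it is contained in $T(x)$. Hence the proposal is rejected exactly when $|T(x)|=|S_i(y)|$.

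All the numbers $|S_i(y)|$ can be tabulated in one pass through the classes. Each priority order is lexicographic in three integer keys between $1$ and $m$, so radix sort computes it in time $O(m)$. Store $R$ as two doubly linked lists, one in each priority order, with pointers from each object to its two entries, and keep a count of the removed objects. Each round then takes constant time.
\end{proof}

The restriction to two agents matters. With three agents, deciding whether a complete EF assignment exists is already NP-complete \citep{ASW16}.

\end{document}
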